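# Invariant Penalties for Subspace Segmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Bayesian learning (SBL) has been recommended for subspace segmentation because it is unaffected by invertible transformations of the data and by rescaling of individual points. We ask which other penalties have these invariances, and whether any of them escapes the two weaknesses of SBL, local minima and disconnected affinity graphs. We show that every invariant, monotone penalty that ignores unused points ranks basic solutions exactly as SBL does. We then determine the local minima that no concave penalty of this kind can remove, and give one that removes more than SBL. The possible gain is limited. For a $D\times N$ Gaussian dictionary and a signal with two equal nonzero coefficients, every lower semicontinuous penalty in the class has $\binom ND/N^{O(1)}$ spurious local minima with high probability. SBL therefore improves on the $\ell_p$ count by only a polynomial factor. Finally, every concave invariant penalty can disconnect a subspace of dimension three or more, while an invariant form of the trace Lasso almost surely gives complete diagonal blocks without any multi-task coupling.

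## 1. Introduction

Whether a vector lies in the span of some others depends neither on the coordinates used nor on the lengths of the vectors. Subspace segmentation has the same symmetry. If the columns of a data matrix lie on a union of subspaces $\mathcal S_1,\dots,\mathcal S_K\subset\mathbb R^D$, then multiplying on the left by an invertible $Q$ and on the right by an invertible diagonal $\Phi$ leaves the correct segmentation unchanged.

Most algorithms lack this symmetry. Following Elhamifar & Vidal (2013), they treat each point $y$ as a task, collect the other points in a dictionary $X=[x_1,\dots,x_N]$, and solve

$$\min_z\ g(X,z)\quad\text{s.t.}\quad Xz=y. \tag{1}$$

The affinity graph joins $y$ to the points that its solution uses. A solution is *ideal block sparse* if it uses only points from the subspace of $y$. For the components of the graph to be the true clusters, each cluster must also be connected.

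Wang et al. (2015) base their multi-task subspace clustering method (MTSC) on SBL, whose noiseless penalty is

$$g_{\rm SBL}(X,z)=\inf_{\gamma>0}\ \sum_i \frac{z_i^2}{\gamma_i}+\log\det\big(X\,{\rm diag}[\gamma]\,X^\top\big). \tag{2}$$

They point to its invariance, and suggest that it helps to avoid bad local minima. They add coupling between tasks because SBL solutions can be too sparse to be connected. This raises a question that does not seem to have been asked: *how much freedom is left in a penalty once it is required to be invariant?* Our answer has three parts.

- Invariance forces the SBL ranking of basic solutions (Section 3).
- It also forces local minima. We characterize the unavoidable ones and show that they are exponentially numerous on random data (Sections 4 and 5).
- Invariance and concavity together rule out guaranteed connectivity, but invariance alone does not (Section 4).

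Complete proofs are in the supplement.

## 2. Limitations of Current Analyses

**Convex Penalties:** The $\ell_1$ norm is invariant to $Q$ but not to $\Phi$. The trace Lasso $\|X\,{\rm diag}[z]\|_*$ (Grave et al., 2011; Lu et al., 2013) is invariant to $\Phi$ but not to $Q$.

**Sparse Bayesian Learning:** Wipf (2011) established the invariances of SBL (Tipping, 2001), and Xin et al. (2018) developed them for subspace clustering. These works study particular penalties, not the class of all invariant ones.

The landscape results that we know of are favorable to SBL. It has no more local minima than the $\ell_p$ penalties with $0<p<1$, which have at most $\binom ND$ (Wipf & Rao, 2004). There is an explicit test for whether a basic solution is a local minimum (Wipf & Rao, 2005). Spurious minima disappear if the true coefficients decay fast enough, at a rate that depends on the dictionary (Wipf & Rao, 2005; Wipf et al., 2011). We know of no lower bound on the typical number of minima, or on the decay required.

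**Connectivity:** For unit vectors in general position, the $\ell_1$ graph of a subspace is connected in dimensions two and three and can be disconnected in dimension four (Nasihatkon & Hartley, 2011). Remedies include merging components afterwards (Wang et al., 2016) and trading sparsity for connectivity (You et al., 2016). Lemma 2 of Wang et al. (2015) obtains block sparsity and connectivity together, at global optima, under sufficiently strong coupling. The main text of that paper remarks, without a proof, that SBL alone does not have this property.

## 3. Invariant Penalties for Subspace Segmentation

**Motivating Principles:** Let $D\ge3$. Call $z$ *spanning* if the columns in its support span $\mathbb R^D$, and *basic* if they form a basis. For a set $B$ of $D$ indices, put

$${\rm vol}(z;B)=|\det X_B|\prod_{i\in B}|z_i|.$$

For basic $z$ with support $B$ we write ${\rm vol}(z)$.

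**Definition 1 (Invariant Penalty).** *A function $g(X,z)\in[-\infty,\infty)$, defined for all dictionaries with $D$ rows, is an* invariant penalty *if the following hold.*

*(i) It depends only on the multiset of pairs $(x_i,z_i)$ with $z_i\neq0$.*

*(ii) If $Xz=Xz'$, then for all invertible $Q$ and invertible diagonal $\Phi$,*
$$g(X,z)\le g(X,z')\iff g(QX\Phi,\Phi^{-1}z)\le g(QX\Phi,\Phi^{-1}z').$$

*(iii) Multiplying one nonzero coefficient by $t\in[0,1)$ does not increase $g$. It strictly decreases $g$ if $z$ is basic and $t>0$.*

*We call $g$* concave *if it is concave in $z$ on each closed orthant.*

Conditions (i) and (iii) hold for all the single-task penalties above. Condition (ii) asks only that comparisons between feasible points of (1) be preserved. No continuity is assumed.

**Three Members of the Class:** Linearizing the log-determinant in (2) gives a form of the reweighted $\ell_1$ description of SBL (Wipf & Nagarajan, 2010):

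$$g_{\rm SBL}=\inf_Q\ \Big[2\sum_i\|Qx_i\|_2|z_i|-2\log|\det Q|\Big]-D.$$

So SBL is concave. When $|\det Q|=1$, the weights $\omega_i=\|Qx_i\|_2$ satisfy Hadamard's inequality. Allowing all weights that satisfy it gives a second concave penalty,

$$g_{\rm H}=\inf\Big\{\sum_i\omega_i|z_i|:\ \omega>0,\ \prod_{i\in B}\omega_i\ge|\det X_B|\ \text{ whenever }|B|=D\Big\}.$$

Minimizing the trace Lasso over $Q$ gives, by the arithmetic–geometric mean inequality, a third penalty,

$$g_{\det}=\Big(\inf_{|\det Q|=1}\tfrac1D\|QX{\rm diag}[z]\|_*\Big)^{2D}=\det\big(X{\rm diag}[z]^2X^\top\big).$$

All three ignore unused columns, are nondecreasing in each $|z_i|$, and are unchanged by $\Phi$. Under $Q$ they change by an additive or positive multiplicative constant. On basic solutions they equal $D+2\log{\rm vol}$, $D\,{\rm vol}^{1/D}$ and ${\rm vol}^2$, respectively. Hence they satisfy Definition 1. They are also lower semicontinuous in $z$, by monotonicity and the fact that $g(tz)\to g(z)$ as $t\uparrow1$.

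The volume appears in all three because it must.

**Theorem 1.** *Let $g$ be an invariant penalty.*

*(a) If $z,z'$ are basic and $Xz=Xz'$, then $g(X,z)\le g(X,z')$ if and only if ${\rm vol}(z)\le{\rm vol}(z')$.*

*(b) If $z'$ is basic and ${\rm vol}(z;B)>{\rm vol}(z')$ for some $B$, then $g(X,z)>g(X,z')$.*

*(c) If $z$ is spanning and $z'$ is supported on fewer than $D$ linearly independent columns, then $g(X,z)>g(X,z')$.*

By (a), the SBL ranking can be derived without a probabilistic model. By (c), a preference for sparsity follows as well. The closest precedent that we know of is in experimental design, where the determinant is the only information criterion whose ordering survives reparametrization (Pukelsheim, 1993, Chapter 6).

## 4. Analysis

**Local Minima:** Invariant penalties differ away from basic solutions, so their local minima may differ. For basic $z$ with support $B$, define

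$$u_i={\rm diag}[z_B]^{-1}X_B^{-1}x_i,\qquad i\notin B.$$

In this notation, and apart from cases of equality, the test of Wipf & Rao (2005) says that $z$ is an SBL local minimum when $|\mathbf 1^\top u_i|<\|u_i\|_2$ for all $i$. The best possible test uses a different norm.

**Theorem 2.** *Let $z$ be a basic solution of $Xz=y$.*

*(a) If $|\mathbf 1^\top u_i|<\|u_i\|_\infty$ for all $i\notin B$, then $z$ is a strict local minimizer of (1) for every concave invariant penalty.*

*(b) If $|\mathbf 1^\top u_i|>\|u_i\|_\infty$ for some $i\notin B$, then $z$ is not a local minimizer for $g_{\rm H}$.*

Apart from cases of equality, $g_{\rm H}$ thus has the smallest set of basic local minima of any concave invariant penalty, on every dictionary. SBL does not. For example, a single extra column with $u=(1,1,-0.8)^\top$ gives $\|u\|_\infty<|\mathbf 1^\top u|<\|u\|_2$. The test is cheap to apply, although we do not claim that $g_{\rm H}$ is cheap to evaluate.

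We now drop concavity and count the minima that remain. The following model covers both compressive sensing and unions of random subspaces.

**Definition 2 (Gaussian Model).** *Let $A\in\mathbb R^{D\times n}$ have independent standard normal entries. Fix a unit vector $c\in\mathbb R^n$ and a matrix $F=[I_n,F']\in\mathbb R^{n\times N}$ with unit columns $f_i$. Set $X=AF$, $y=Ac$ and $J=\{l:c_l=0\}$. A set $T\subset J$ is* $\sigma$-separated *if every $f_i$ with $i\notin T$ has distance at least $\sigma$ from the span of $c$ and the coordinate vectors $e_l$, $l\in T$.*

**Theorem 3.** *There is an absolute constant $C$ with the following property. Suppose that $0<\sigma\le1$, $|J|\ge2D$, $D\ge C\log(N/\sigma)$, and at least half of the $(D-1)$-subsets of $J$ are $\sigma$-separated. Then, with probability at least $1-C/D$, the feasible set of (1) contains at least*

$$\frac{\sigma}{100N^8}\binom{|J|}{D-1}$$

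*disjoint compact sets, each containing a local minimizer of every lower semicontinuous invariant penalty. Every point of these sets is spanning and has its $D-1$ largest coefficients, in magnitude, in $J$.*

The sets do not depend on the penalty, which may be chosen after seeing the data. The penalty is strictly higher on the boundary of each set than at the minimizer inside, so the count does not come from a plateau. If $c$ has fewer than $D$ nonzero entries, all these minima are suboptimal by Theorem 1(c).

**Connectivity:** Once solutions are block sparse, the graph on a subspace of dimension $d$ is determined by (1) within that subspace. We therefore consider invariant penalties on $\mathbb R^d$. This includes the vanishing-noise limit of SBL, which reduces to (2) on the subspace after a constant is subtracted.

**Theorem 4.** *For every $d\ge3$ there is a nonempty open set of configurations of $6d$ points in $\mathbb R^d$ with the following property. If each point receives a basic representation by the others that minimizes an invariant penalty among basic representations, then the graph is disconnected. For a concave invariant penalty these representations are global minimizers of (1).*

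This proves the remark of Wang et al. (2015) and extends it to the whole concave class. The failure begins one dimension earlier than for $\ell_1$. For $d=2$, SBL always gives a connected graph on points in general position. Indeed, if $y=(1,0)$ and $x_i=(t_i,1)$, the pair $\{i,l\}$ has volume $1/|t_i-t_l|$. So $y$ selects its two neighbors on the projective line, and the graph is a cycle.

Giving up concavity restores connectivity. In the *generic subspace model* of Wang et al. (2015), $\mathcal S_k$ has dimension $D_k<D$ and is spanned by an arbitrary matrix plus a small random perturbation. Its $N_k$ points are arbitrary points of $\mathcal S_k$ plus small random perturbations within $\mathcal S_k$. We take the perturbations to be independent and to have densities.

**Theorem 5.** *Assume the generic subspace model with $N_k>D_k$ for all $k$. For each task, first minimize the rank of $X{\rm diag}[z]^2X^\top$ subject to $Xz=y$, and then the product of its nonzero eigenvalues. With probability one, minimizers exist, and each has as its support exactly the other $N_k-1$ points of the subspace of $y$.*

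This rule is the leading order, as $\nu\to0$, of the log-determinant surrogate (Fazel et al., 2003) $\log\det(\nu I+X{\rm diag}[z]^2X^\top)$. Within the subspace it minimizes $g_{\det}$. It attains the guarantee of Lemma 2 of Wang et al. (2015) from the same number of points, with complete blocks and no coupling parameter. Like that lemma, it concerns global optima.

## 5. Examples

We specialize Theorem 3 to two settings, assuming $D\ge C\log(N/\sigma)$ in both.

**Gaussian Dictionaries:** Let $X=A$, and let $c$ have $s$ nonzero entries, where $2\le s<D$ and $N-s\ge2D$. Every $T\subset J$ is $\sigma$-separated for $\sigma=(1-\|c\|_\infty^2)^{1/2}$. Since $\binom{N-s}{D-1}\ge2^{-s}N^{-1}\binom ND$, with high probability there are at least

$$\frac{\sigma\,2^{-s}}{100N^9}\binom ND$$

spurious local minima. For two equal coefficients, this is within a polynomial factor of the largest number that an $\ell_p$ penalty can have.

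The bound also limits the guarantees for rapidly decaying coefficients, because $\sigma$ is at least the second largest magnitude in $c$. When $N$ is polynomial in $D$, spurious minima persist unless that magnitude is $e^{-\Omega(D)}$ times the largest.

**Random Subspaces:** Split $A$ into $K$ blocks of $d<D$ columns. These columns are data points spanning $K$ uniformly random subspaces. Add further points to each subspace, using unit coefficient vectors whose $d$ entries have magnitude at least $\sigma$. Let $y$ be one such point in $\mathcal S_1$, and suppose that the other coefficient vectors in its block are at distance at least $\sigma$ from the line through $c$.

Assume $(K-1)d\ge2D$ and $2^d\ge2K$. A set $T$ is $\sigma$-separated unless it contains a whole block, which happens for at most a fraction $K2^{-d}\le1/2$ of the sets. For $C$ large enough, Theorem 3 gives at least $3^D$ local minima, each using at least $D-1$ points from the wrong subspaces. In contrast, when $Kd\le D$ the subspaces are independent, and every stationary point of SBL is block sparse (Wang et al., 2015, Lemma 1).

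## 6. Conclusions

Invariance fixes how a penalty ranks basic solutions, and this ranking forces exponentially many local minima on random data. The remaining freedom is enough to improve on SBL's local minima, or to guarantee connectivity without coupling.

Our results concern noiseless single-task penalties, so they cover MTSC only in its decoupled case. They count local minima and do not say how often an algorithm reaches them. They also rely on condition (i), which excludes first moving the whole dictionary to a canonical position such as that of Forster (2002).

## Supplement: Proofs

### A. Proof of Theorem 1

*Only the products $z_ix_i$ matter.* In the dictionary $[X,X]$, the vectors $(z,0)$ and $(0,z)$ tie by (i). By (ii) they still tie after the second copy is rescaled. Thus $g(X\Phi,\Phi^{-1}z)=g(X,z)$. We may therefore describe a basic solution by the invertible matrix $V$ with columns $z_ix_i$, and write $g(V)$. Its volume is $|\det V|$ and it represents $V\mathbf 1\ne0$.

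*Equal volumes tie.* Let $V\mathbf 1=y$, and let $R$ satisfy $R^2=I$ and $Ry=y$. Applying (ii) to the dictionary $[V,RV]$ with $Q=R$ gives

$$g(V)\le g(RV)\iff g(RV)\le g(V).$$

Hence $g(RV)=g(V)$. The same follows for any product of involutions fixing $y$.

Now suppose $V'\mathbf 1=y$ and $|\det V'|=|\det V|$. Then $Q=V'V^{-1}$ fixes $y$ and has determinant $\pm1$. In a basis beginning with $y$, Gaussian elimination writes $Q$ as a product of sign changes $S_j$ and shears $I+tE_{ij}$, with $j\ge2$ and $i\ne j$. Both $S_j$ and $S_j(I+tE_{ij})$ are involutions fixing $y$. Therefore $g(V')=g(V)$.

*Smaller volume is strictly better.* Let $V\mathbf 1=y$, $V'\mathbf 1=y'$ and $t=|\det V'|/|\det V|<1$. Suppose first that $y,y'$ are linearly independent. Put $v_1=(y-y')/(1-t)$. Since $D\ge3$, we can choose $v_3,\dots,v_D$ so that

$$|\det[v_1,y,v_3,\dots,v_D]|=|\det V|.$$

Put $v_2=y-v_1-\sum_{l\ge3}v_l$. Then $[v_1,v_2,\dots,v_D]$ has the same column sum and volume as $V$, while $[tv_1,v_2,\dots,v_D]$ has the same column sum and volume as $V'$. The previous step and (iii) give $g(V')<g(V)$. If $y,y'$ are parallel, pass through a basis of intermediate volume whose column sum is not parallel to them. This proves (a).

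For (b), set the coefficients outside $B$ to zero, which does not increase $g$, and apply the last step. For (c), complete the vectors $z'_ix_i$ to a basis $V'$ using very short vectors. Then $g(X,z')\le g(V')<g(X,z)$ by (i), (iii) and (b). ∎

### B. Proof of Theorem 2

Rescale the columns so that $z_B=\mathbf 1$. The feasible points $z(t)$ have entries $t_i$ for $i\notin B$, and $\mathbf 1-\sum_it_iu_i$ on $B$.

(a) Choose $\kappa\in(0,1)$ with $|\mathbf 1^\top u_i|<\kappa\|u_i\|_\infty$ for all $i$. Let $l(i)\in B$ index an entry of $u_i$ of largest magnitude. For $t_i\neq0$, let $z^i$ equal $1$ on $B\setminus\{l(i)\}$, equal ${\rm sign}(t_i)/(\kappa\|u_i\|_\infty)$ at $i$, and vanish elsewhere. It is basic, with volume ${\rm vol}(z)/\kappa$.

Put $\theta_i=\kappa\|u_i\|_\infty|t_i|$ and $\theta=\sum_i\theta_i$. For small $t\ne0$ we have $z(t)=(1-\theta)z^0+\sum_i\theta_iz^i$, where $z^0$ is supported on $B$ and

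$$z^0_B=\mathbf 1+\frac{\sum_i(\theta_ie_{l(i)}-t_iu_i)}{1-\theta}.$$

Consequently

$$\frac{{\rm vol}(z^0)}{{\rm vol}(z)}=1+\sum_i(\theta_i-t_i\mathbf 1^\top u_i)+O(\|t\|^2)>1.$$

The vectors $z^0$ and $z^i$ lie in one orthant, and each has a larger penalty than $z$ by Theorem 1(b). By concavity, so does $z(t)$.

(b) Let only $t_i=t$ be nonzero, and put $v={\rm vol}(z)^{1/D}$. The weights $v$ on $B$ and $v\|u_i\|_\infty$ at $i$ are admissible for these $D+1$ columns. For small $t$ of the same sign as $\mathbf 1^\top u_i$,

$$g_{\rm H}(z(t))\le v\big(D-t\,\mathbf 1^\top u_i+|t|\,\|u_i\|_\infty\big)<vD=g_{\rm H}(z).\qquad∎$$

### C. Proof of Theorem 3

The idea is that a hyperplane spanned by data points creates a local minimum whenever it passes unusually close to $y$.

*Coordinates near a hyperplane.* Let $T$ index $D-1$ independent columns, with unit normal $n_T$. For $i\notin T$ define

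$$\eta=n_T^\top y,\qquad h_i=n_T^\top x_i,\qquad a=X_T^+y,\qquad b_i=X_T^+x_i.$$

Suppose that $\eta$, all $h_i$ and all $a_l$ are nonzero, and put $\tau_{li}=\eta b_{li}/(a_lh_i)$. The feasible set is parametrized by the vectors $w=(w_i)_{i\notin T}$ with $\sum_iw_i=1$, through

$$z_i=\frac{\eta w_i}{h_i}\quad(i\notin T),\qquad z_l=a_l\Big(1-\sum_iw_i\tau_{li}\Big)\quad(l\in T).$$

With $V_T=|\eta|\det(X_T^\top X_T)^{1/2}\prod_l|a_l|$, we have

$${\rm vol}(z;T\cup\{i\})=V_T\,|w_i|\prod_{l\in T}\Big|1-\sum_{i'}w_{i'}\tau_{li'}\Big|. \tag{3}$$

*A sufficient condition for a local minimum.* Suppose that

$$\sum_l|\tau_{li}|\le\frac1{6N}\qquad\text{for all }i\notin T. \tag{4}$$

Let $\mathcal K_T$ be the compact set of feasible points with $\|w\|_\infty\le3$. On it, $\sum_l|\sum_iw_i\tau_{li}|\le1/2$. So the product in (3) is at least $1/2$, we have $|z_l|\ge|a_l|/2$ for $l\in T$, and every point is spanning.

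A point with $\|w\|_\infty=3$ has ${\rm vol}(z;T\cup\{i\})\ge\frac32V_T$ for some $i$. A point $w=e_i$ is basic, with volume at most $e^{1/6}V_T<\frac32V_T$. By Theorem 1(b), every boundary point has a strictly larger penalty than this interior point. A lower semicontinuous invariant penalty therefore attains its minimum over $\mathcal K_T$ in the relative interior, at a local minimizer of (1).

*One set $T$.* Let $\mathcal T$ be the family of $\sigma$-separated $(D-1)$-subsets of $J$. Put $\theta=N^{-2}$ and $\epsilon=\sigma/(6N^8)$. Fix $T\in\mathcal T$, so that $X_T=A_T$, and let $r_l$ be the norm of row $l$ of $A_T^+$.

Given $A_T$, the components of the other columns of $A$ along $n_T$ are independent of their components in $n_T^\perp$. Thus $\eta\sim\mathcal N(0,1)$ is independent of $(A_T,a,(b_i))$. Moreover:

- Given $\eta$, each $h_i$ is normal with standard deviation at least $\sigma$.
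- Each $a_l/r_l$ is standard normal.
- $1/r_l$ is the distance from column $l$ to the span of the other $D-2$ columns of $A_T$. It has the $\chi_2$ distribution, whose mean is below $2$.
- Given $A_T$, $b_{li}$ is normal with mean $f_{li}$ and standard deviation at most $r_l$. Hence $\mathbb E[|b_{li}|/r_l]\le3$.

Call $T$ *regular* if, for all $l\in T$ and $i\notin T$,

$$|h_i|\ge\sigma\theta,\qquad |a_l|\ge\theta r_l,\qquad r_l\ge\theta,\qquad \sum_l|b_{li}|/r_l\le D/\theta.$$

By the bound on the normal density and Markov's inequality, these fail with probabilities at most $\theta,\theta,2\theta,3\theta$, conditionally on $\eta$. So, given $\eta$, $T$ is irregular with probability at most $7/N$.

Call $T$ *close* if $|\eta|\le\epsilon$. This has a probability $p\ge\epsilon/2$ that does not depend on $T$. If $T$ is close and regular, then

$$\sum_l|\tau_{li}|\le\frac{\epsilon D}{\sigma\theta^3}\le\frac1{6N},$$

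so (4) holds. In addition, on $\mathcal K_T$ we have $|z_l|\ge N^{-4}/2$ for $l\in T$ and $|z_i|\le N^{-6}/2$ for $i\notin T$. Thus $T$ indexes the $D-1$ largest coefficients, and different such $T$ give disjoint sets $\mathcal K_T$.

*Many sets are close.* Let $Z$ count the close members of $\mathcal T$, so $\mathbb EZ=p|\mathcal T|$. Take $T,T'$ with $m=|T\setminus T'|\ge3$, and put $\rho=n_T^\top n_{T'}$. Given their common columns, the two normals are independent uniform directions in a space of dimension $m+1$. Hence $1-\rho^2\sim{\rm Beta}(m/2,1/2)$ and

$$\mathbb E(1-\rho^2)^{-1}=\frac{m-1}{m-2}.$$

The vector $y$ is standard normal and independent of $A_J$. Bounding the bivariate normal density by its maximum, and using $p\ge2\epsilon e^{-\epsilon^2/2}/\sqrt{2\pi}$, gives

$$\Pr(T,T'\text{ both close})\le p^2e^{\epsilon^2}\,\mathbb E(1-\rho^2)^{-1/2}\le p^2e^{\epsilon^2}\frac{m-1}{m-2}.$$

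For two uniformly random $(D-1)$-subsets of $J$, the variable $m$ is hypergeometric with mean at least $(D-1)/2$. Hoeffding's inequality for sampling without replacement gives $\Pr(m<(D-1)/4)\le e^{-(D-1)/8}$. For those pairs we use the trivial bound $p$. Since $\mathcal T$ contains at least half of all the subsets,

$$\frac{{\rm Var}\,Z}{(\mathbb EZ)^2}\le O(1/D)+\frac{4e^{-(D-1)/8}}p=O(1/D),$$

where the last step uses $D\ge C\log(N/\sigma)$.

By Chebyshev's inequality, $Z\ge p|\mathcal T|/2$ except with probability $O(1/D)$. By Markov's inequality, at most $p|\mathcal T|/4$ sets are close and irregular, except with probability $28/N$. The number of close regular sets is then at least

$$\frac{p|\mathcal T|}4\ge\frac{\sigma}{96N^8}\binom{|J|}{D-1}.\qquad∎$$

### D. Proof of Theorem 4

We arrange the points in groups of $d$ that are nearly dependent. Each point will select the rest of its group and one further point, and we control which one.

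Use the notation of Section C with $D=d$. By (3), the basic representation on $T\cup\{i\}$ has volume

$$V_T\big(1-\eta s_i+O(\eta^2)\big),\qquad s_i=\frac{\varphi(x_i)}{h_i},\qquad \varphi(x)=\sum_{l\in T}\frac{(X_T^+x)_l}{a_l}. \tag{5}$$

The *score* $s_i$ is also defined when $\eta=0$.

*Three dependent groups.* Take independent vectors $p_0,p_1,p_2$, with indices modulo $3$. Let $H_r$ be a hyperplane containing $p_r$ and $p_{r-1}$ but not $p_{r+1}$. For each $r$, put $q=p_{r-1}-p_r$, and choose $q_1,\dots,q_{d-2}$ with sum $q$ that complete $p_r$ to a basis of $H_r$. For $\delta>0$, group $r$ consists of

$$p_r+\delta q,\quad p_r-\delta q,\quad q_1,\dots,q_{d-2}.$$

Any $d-1$ of these points form a basis of $H_r$. Let $y$ be one of them and $T$ the rest. For $x=\alpha p_r+\sum_l\beta_lq_l$, solving for the coordinates of $x$ and $y$ gives

$$\varphi(x)=\frac{d\alpha}2\pm\frac{\sum_l\beta_l}{2\delta}\quad\text{if }y=p_r\pm\delta q,\qquad \varphi(x)=d\beta_m-\sum_l\beta_l\quad\text{if }y=q_m.$$

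In the first case multiply $\varphi$ by $2\delta$, which preserves the order of the scores. Then in both cases $\varphi$ converges as $\delta\to0$. At $p_{r-1}$, where $\alpha=\beta_l=1$, the limit is $\pm(d-2)$ or $2$, and so is nonzero.

The first two points of group $r-1$ tend to $p_{r-1}$. Their heights above $H_r$ are $\pm\delta\,n_T^\top p_{r+1}\neq0$. Hence one of their scores tends to $+\infty$ and the other to $-\infty$.

*Two copies.* Add the image of this configuration under a generic invertible map, which is another instance of the construction. The limiting points of each copy avoid the hyperplanes of the other, so scores between the copies remain bounded. Fix $\delta$ small enough that the following holds.

(∗) For every $y$, some point of its own copy scores strictly above all points of the other copy, and some point of its own copy scores strictly below them all.

Parametrize each group by $d-1$ of its points and the coefficients of the last. A set of $d$ points that is not a group takes at most $d-1$ points from each group, so its determinant is a nonzero polynomial in these parameters. A small generic change of the parameters therefore preserves (∗) and leaves the six groups as the only dependent $d$-sets.

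*The open set.* Consider all configurations in general position that are sufficiently near this one. By Cramer's rule, the representation of $y$ on a basis $B$ has volume

$$|\det X_B|^{1-d}\prod_{i\in B}\big|\det[X_{B\setminus\{i\}},y]\big|.$$

This is bounded away from zero unless $B$ contains the rest $T$ of the group of $y$, in which case it tends to zero. So every minimum-volume basis has the form $T\cup\{i\}$. Since $\eta$ is small and nonzero, (5) and (∗) show that $x_i$ belongs to the same copy as $y$, whatever the sign of $\eta$. By Theorem 1(a), no edge joins the two copies.

Finally, let $g$ be concave, and intersect the feasible set with an orthant. Each point of this polyhedron is a convex combination of vertices plus a vector in that orthant. By (iii) and concavity, its penalty is at least that of some vertex. In general position the vertices are basic, so a best basic solution is a global minimizer. ∎

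### E. Proof of Theorem 5

Let $y\in\mathcal S_k$, and condition on the subspaces and the other points. Since $y$ has a density on $\mathcal S_k$, it almost surely lies in the span of a set of other points only if that span contains $\mathcal S_k$. Almost surely, too, the points of cluster $k$ are in general position in $\mathcal S_k$, and no other point lies in $\mathcal S_k$. Thus the minimum rank is $D_k$, and it is attained exactly by the ideal block sparse solutions.

In orthonormal coordinates on $\mathcal S_k$, using only its own points, it remains to minimize

$$G(z)=\det\big(X{\rm diag}[z]^2X^\top\big)=\sum_B{\rm vol}(z;B)^2\quad\text{s.t.}\quad Xz=y.$$

The second equality is the Cauchy–Binet formula. By general position, $G$ is positive on the feasible set and on $\ker X\setminus\{0\}$. It is homogeneous of degree $2D_k$, so it is coercive on the feasible set and minimizers exist.

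At a minimizer, $\nabla G(z)=X^\top\lambda$ for some $\lambda$. Euler's identity gives $\lambda^\top y=2D_kG(z)>0$, so $\lambda\ne0$. Suppose that the support $I$ of $z$ omits an index $i$. Since $G$ is even in $z_i$, we obtain $\lambda^\top x_i=0$.

Let $\Psi_I(y)$ be the optimal value using only the columns in $I$. For fixed $X_I$ this function is semialgebraic, so it is differentiable at almost every $y$. For $w$ supported on $I$ we have $\Psi_I(y+Xw)\le G(z+w)$, with equality at $w=0$. Since $X_I$ spans $\mathcal S_k$, differentiating gives $\lambda=\nabla\Psi_I(y)$.

Thus $x_i$ is orthogonal to a nonzero vector determined by $X_I$ and $y$. For each fixed pair $(I,i)$ this has probability zero, because $x_i$ has a conditional density on $\mathcal S_k$. A union bound over the finitely many pairs and tasks completes the proof. ∎
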